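# A secant method with rank-dependent convergence order for degenerate constrained nonlinear least squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** We describe a method for equality-constrained nonlinear least squares that uses no second derivatives. It keeps the outer framework of Orban and Siqueira (2019) and changes their extrapolation step. Suppose that second derivatives are locally Lipschitz, that the inner iterations terminate, and that the KKT residual provides a local error bound at an accumulation point. Then the whole sequence converges, eventually with one evaluation of the residual and Jacobians and three evaluations of the constraints per iteration. Its R-order is at least the positive root $\tau_\nu$ of $t^{\nu+1}=t^\nu+1$. Here $\nu$ is the largest rank, at the limit, of the Hessian of a single residual or constraint on the null space of the constraint Jacobian. The method does not need to know $\nu$. We assume no constraint qualification, second-order sufficiency, isolated solution or Dennis–Moré condition. When $\nu\ge1$ and there are more than $\nu$ variables, no deterministic method that evaluates the residual and its Jacobian at one point per iteration can guarantee a higher order.

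**Keywords:** Constrained nonlinear least squares, secant method, error bound, order of convergence, oracle lower bound

## 1 Introduction

We consider the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x):=\tfrac12\|F(x)\|^2\quad\text{subject to } c(x)=0,\tag{1}$$

where $F:\mathbb R^n\to\mathbb R^p$ and $c:\mathbb R^n\to\mathbb R^m$ have Jacobians $A$ and $B$.

Orban and Siqueira (2019, Theorems 5 and 6) prove that a regularized method for (1) converges superlinearly without a constraint qualification. They assume that the primal-dual iterates converge, that a second-order sufficient condition holds, and that the Hessian approximations are bounded and satisfy a Dennis–Moré condition. An explicit order requires either exact second derivatives or a stronger hypothesis on the approximations.

We modify their extrapolation step and strengthen this result in three ways, under the same smoothness and assuming, as they do, that the inner iterations terminate.

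1. A local error bound at one accumulation point replaces second-order sufficiency and convergence of the iterates. Both primal and dual solutions may be nonisolated.
2. The Hessian approximations are built from first derivatives, and their accuracy is proved. The resulting R-order is at least $\tau_\nu$, the positive root of $t^{\nu+1}=t^\nu+1$, where $\nu$ is the largest rank of an individual residual or constraint Hessian at the limit (Theorem 3).
3. For $1\le\nu<n$, this order is optimal among deterministic methods that evaluate $F$ and $A$ at one point per iteration (Theorem 4).

The order does not otherwise depend on $n$, $m$ or $p$. We have $\tau_0=2$, $\tau_1\approx1.618$ and $\tau_2\approx1.466$. For instance, residuals of the form $\psi_l(a_l^Tx)$ with linear constraints give $\nu\le1$, even if the residual is large and the Hessian of $f$ is dense. The classical secant order for $n=100$ is $\tau_{100}\approx1.034$.

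### Related research

Wright (1998) introduces stabilized SQP. Izmailov and Solodov (2012) prove fast convergence with exact Hessians near a noncritical multiplier, which forces the primal solution to be isolated. Wu et al. (2026) show that the primal sequence need not converge Q-superlinearly, and correct the multipliers to restore this property. Fernández (2013) proves superlinear convergence of a quasi-Newton variant under second-order sufficiency. Yamashita and Fukushima (2001) show that the Levenberg–Marquardt method converges quadratically under an error bound. Applied to the KKT system, that method needs second derivatives at every iteration.

For least squares, Brown and Dennis (1971) update the Hessian of each residual separately, and Dennis et al. (1981) update their weighted sum. Huschens (1994) obtains quadratic convergence for zero residuals and superlinear convergence otherwise. Griewank and Toint (1982) prove superlinear convergence of partitioned updates when the element subspaces are known. Borie et al. (2026) prove global convergence of a structured quasi-Newton augmented Lagrangian method.

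The sequential secant method for regular systems in $n$ unknowns has order $\tau_n$ when its steps stay in general position (Ortega and Rheinboldt, 1970; Jankowska, 1979). Griewank et al. (2006) obtain $\tau_n$ without that assumption for a two-sided rank-one update. We know of no earlier result in which the order is governed by unknown Hessian ranks, or in which such an order holds for (1) under an error bound alone.

Several of our tools are standard. Besides the separate updates and the Levenberg–Marquardt step above, we use a multisecant symmetric rank-one formula (Byrd et al., 1994), cyclic refreshing of directions (Polak, 1974), second-order corrections (Fletcher, 1982), a lemma of Gabizon and Raz (2008), and a resisting oracle (Nemirovski and Yudin, 1983).

### Notation

We write $w=(x,y)$, $L(w)=f(x)-y^Tc(x)$, $G=\nabla L$, and $\|G(w)\|_*=\|\nabla_xL(w)\|+\|c(x)\|$. The set of KKT points is $\mathcal S=G^{-1}(0)$. The norm $\|\cdot\|$ is Euclidean or spectral, and $e_a$ is a coordinate vector.

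For a matrix $M$, $\sigma_a(M)$ is its $a$-th largest singular value, $M^\dagger$ its pseudoinverse, and $\operatorname{sym}M=\frac12(M+M^T)$. The matrix $\operatorname{pinv}(M,\sigma)$ is the pseudoinverse of $M$ after all singular values at most $\sigma$ are set to zero.

## 2 A secant method for constrained nonlinear least squares

Let $\Phi=(F,c)$ and $\lambda(w)=(F(x),-y)$. Fix a partition $\mathcal G_1,\dots,\mathcal G_N$ of $\{1,\dots,p+m\}$ and define

$$H^i(w)=\sum_{l\in\mathcal G_i}\lambda_l(w)\nabla^2\Phi_l(x),\qquad D^i(w,x')=\sum_{l\in\mathcal G_i}\lambda_l(w)\big(\nabla\Phi_l(x')-\nabla\Phi_l(x)\big).$$

Then $\nabla^2_{xx}L=A^TA+\sum_iH^i$. If second derivatives are locally Lipschitz, then on bounded sets

$$D^i(w,x')=H^i(w)(x'-x)+O(\|x'-x\|^2).\tag{2}$$

At a KKT point $w^*$, let $B_*=B(x^*)$ and $W_*=\nabla^2_{xx}L(w^*)$. Let $P_*$ and $\Pi_*$ be the orthogonal projectors onto the null space and the range of $B_*$. Set

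$$R_*=P_*W_*P_*,\qquad S^i_*=P_*H^i(w^*)P_*,\qquad \nu_i=\operatorname{rank}S^i_*,\qquad \nu=\max_i\nu_i.$$

The claims in the abstract and introduction use the partition into singletons, for which $\nu$ is at most the rank described there. With a single group, $\nu$ is the rank of the projected term that Gauss–Newton neglects. Sections 3 and 4 apply to every partition.

A symmetric matrix of rank at most $\nu$ is determined by its action on $\nu$ suitable vectors, and the same vectors can serve all groups. To make the steps suitable, we displace each iterate by a length $h_j$ along a prescribed direction. The last $\nu$ steps then determine the reduced Hessian to accuracy about $h_{j-\nu}$, so the next error is about $h_jh_{j-\nu}$.

### 2.1 Algorithm

We call a run of such steps a *sweep*. It starts from a residual level $\delta$ and an estimate $\mu$ of $\nu$. With $\Lambda=\log(1/\delta)$, its displacements are $h_j=\Lambda^{-4}(\Lambda^4\delta)^{\tau_\mu^{j+1}}$ for $j\in\mathbb Z$. Thus

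$$h_{-1}=\delta,\qquad h_{j+1}=\Lambda^4h_jh_{j-\mu}=\Lambda^{4(\tau_\mu-1)}h_j^{\tau_\mu}.\tag{3}$$

At a sweep iterate $z_j=(x_j,y_j)$, write $A_j=A(x_j)$, $B_j=B(x_j)$, $g_j=\nabla_xL(z_j)$, and

$$B_j^+=\operatorname{pinv}(B_j,h_j^{1/2}),\qquad P_j=I-B_j^+B_j,\qquad \Pi_j=B_jB_j^+.$$

For $j\ge0$, the secant pairs are

$$s_j=(x_{j+1}-x_j)/h_j,\qquad \gamma^i_j=P_jD^i(z_j,x_{j+1})/h_j.\tag{4}$$

Let $\Sigma_j=[s_{j-\mu},\dots,s_{j-1}]$, $\Gamma^i_j=[\gamma^i_{j-\mu},\dots,\gamma^i_{j-1}]$ and $C^i_j=\operatorname{sym}(\Sigma_j^T\Gamma^i_j)$. The model is

$$S^i_j=\Gamma^i_j\operatorname{pinv}(C^i_j,1/\Lambda)(\Gamma^i_j)^T,\qquad R_j=P_j\Big(A_j^TA_j+\sum_iS^i_j\Big)P_j,\tag{5}$$

with $S^i_j=0$ if $\mu=0$.

Given directions $u_j$, the tangential step is $d_{-1}=h_0P_{-1}u_0$ and, for $j\ge0$,

$$d_j=P_j(h_{j+1}u_{j+1}-h_ju_j)-\operatorname{pinv}(R_j,1/\Lambda)(g_j-h_jR_ju_j).\tag{6}$$

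Note that $P_jd_j=d_j$. Two corrections and a multiplier update give the trial point:

$$\begin{aligned}&\xi_0=x_j+d_j,\qquad \xi_1=\xi_0-B_j^+c(\xi_0),\qquad x_{j+1}=\xi_1-B_j^+c(\xi_1),\\&y_{j+1}=y_j+(B_j^+)^T\nabla_xL(x_{j+1},y_j).\end{aligned}\tag{7}$$

It is accepted if

$$\|G(z_{j+1})\|_*\le\Lambda h_{j+1},\qquad\|z_{j+1}-z_j\|\le\min\{\delta,\Lambda h_j\},\qquad\|x_{j+1}-x_j-d_j\|\le h_j^{3/2}.\tag{8}$$

Each such iteration evaluates $F$, $A$ and $B$ once and $c$ three times.

The directions come from the $n\times\mu$ matrices $U(t)$ with entries $U(t)_{ab}=t^{ab}$. The parameter $t$ ranges over a fixed set $\mathcal T\subset(0,1]$ of $Nn^3+1$ points.

**Algorithm 2.1** ($k$-th outer iteration). Require $w_k=(x,y)$, $\theta\in(0,1)$ and $\epsilon_k>0$.

1. Set $\delta=\delta_k=\|G(w_k)\|_*$. Stop if $\delta=0$.
2. Let $\tilde H^i$ be the symmetric part of the matrix with columns $D^i(w_k,x+\delta e_a)/\delta$, $a=1,\dots,n$. Set
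$$K=\begin{bmatrix}A(x)^TA(x)+\sum_i\tilde H^i&-B(x)^T\\-B(x)&0\end{bmatrix},\qquad\hat w_k=w_k-(K^2+\delta^2I)^{-1}KG(w_k).$$
3. If $\|G(\hat w_k)\|_*\le\theta\delta+\epsilon_k$, let $w_{k+1}$ be the point returned by Algorithm 2.2.
4. Otherwise, use inner iterations to find $w_{k+1}$ with $\|G(w_{k+1})\|_*\le\theta\delta+\epsilon_k$.

**Algorithm 2.2** (Sweep). Require $z_{-1}=\hat w_k$, $\delta$ and the matrices $\tilde H^i$.

1. If $\Lambda<2$, return $z_{-1}$.
2. Set $\tilde S^i=P_{-1}\tilde H^iP_{-1}$. Let $\mu_i$ be the number of its singular values above $\delta^{1/2}$, and $\mu=\max_i\mu_i$. If $\Lambda h_0>\theta\delta$, return $z_{-1}$.
3. If $\mu=0$, set all $u_j=0$. Otherwise, choose $U=U(t)$, $t\in\mathcal T$, to maximize $\min_{i:\mu_i>0}\sigma_{\mu_i}(U^T\tilde S^iU)$, and let $u_j$ be column $1+(j\bmod\mu)$ of $U$.
4. For $-\mu\le j<0$, set $s_j=-P_{-1}u_j$ and $\gamma^i_j=\tilde S^is_j$.
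5. For $j=-1,0,1,\dots$:
   - If $j\ge0$, $\mu\ge1$ and $\max_i\sigma_\mu(C^i_j)\le1/\Lambda$, return $z_j$.
   - Compute $d_j$, then $z_{j+1}$ from (7). If (8) fails, return $z_j$.
   - If $j\ge0$, store the pairs (4).

A sweep may run forever. By the *iterates* we mean the points $w_k$ and all accepted points $z_j$, including $z_{-1}$, in order of generation.

## 3 Global convergence

**Assumption 1** *The functions $F$ and $c$ have locally Lipschitz second derivatives.*

**Assumption 2** *We have $\epsilon_k\to0$, each call to the inner iterations terminates, and Algorithm 2.1 never stops at line 1.*

Any inner procedure is allowed. One choice is Algorithm 2.2 of Orban and Siqueira (2019), which can be run without second derivatives. Their global convergence theorem also assumes that it terminates. A stop at line 1 yields an exact KKT point.

**Theorem 1** *Under Assumptions 1 and 2, $G$ tends to zero along the iterates. If a sweep never returns, it converges to a KKT point $w^*$, and $\|z_j-w^*\|\le2\Lambda h_j$.*

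**Proof.** Suppose a sweep passes line 2. Then $h_0<h_{-1}/2$, so (3) gives $\Lambda^4\delta<1$ and $h_{j+1}\le h_j/2$ for all $j\ge-1$. By (8), accepted points with $l\ge j\ge-1$ and $l\ge0$ satisfy

$$\|z_l-z_j\|\le2\Lambda h_j,\qquad\|z_l-z_{-1}\|\le3\delta,\qquad\|G(z_l)\|_*\le\Lambda h_l\le\theta\delta.\tag{9}$$

This proves the claims when a sweep never returns. Otherwise, every iterate produced in outer iteration $k$ has residual at most $\theta\delta_k+\epsilon_k$. In particular $\delta_{k+1}\le\theta\delta_k+\epsilon_k$, so $\delta_k\to0$. □

## 4 Local convergence

Our only additional hypothesis is the following.

**Assumption 3** *The iterates have an accumulation point $w^*$, and there is $\kappa>0$ such that $\operatorname{dist}(w,\mathcal S)\le\kappa\|G(w)\|_*$ for all $w$ near $w^*$.*

By Theorem 1, $w^*\in\mathcal S$. The error bound holds if $R_*$ is nonsingular on the null space of $B_*$, that is, if $y^*$ is noncritical (Izmailov and Solodov, 2012). In particular, it follows from second-order sufficiency.

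We begin with two facts from linear algebra.

**Lemma 1** *Suppose $\|M_*^\dagger\|\le\omega$ and $\|M-M_*\|\le\varepsilon\le\sigma\le1/(3\omega)$. Then exactly $\operatorname{rank}M_*$ singular values of $M$ exceed $\sigma$, and $\|\operatorname{pinv}(M,\sigma)-M_*^\dagger\|\le6\omega^2\varepsilon$.*

**Proof.** The count follows from Weyl's inequality. The truncated matrix $\tilde M$ therefore has the rank of $M_*$, with $\|\tilde M-M_*\|\le2\varepsilon$ and $\|\tilde M^\dagger\|\le3\omega/2$. For matrices of equal rank, Wedin (1973) proves that $\|\tilde M^\dagger-M_*^\dagger\|\le2\|\tilde M^\dagger\|\|M_*^\dagger\|\|\tilde M-M_*\|$. □

**Lemma 2** (after Gabizon and Raz, 2008) *If $\mu=\nu\ge1$, there is $t\in\mathcal T$ such that $\operatorname{rank}U(t)^TS^i_*U(t)=\nu_i$ for all $i$.*

**Proof.** Fix $i$ with $\nu_i>0$. Choose a basis $q_1,\dots,q_{\nu_i}$ of the range of $S^i_*$ whose last nonzero entries are in positions $a_1<\dots<a_{\nu_i}$. Consider the determinant of the $\nu_i\times\nu_i$ matrix with entries $q_l^TU(t)e_b$.

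The term of a permutation $\pi$ is a polynomial in $t$ of degree $\sum_la_l\pi(l)$, and only the identity maximizes this degree. The determinant is therefore a nonzero polynomial of degree at most $n^3$.

Outside its roots, $U(t)^T$ is injective on the range of $S^i_*$, which gives the stated rank. The $N$ groups exclude at most $Nn^3$ values of $t$. □

We will show by contradiction that some sweep never returns. The next lemma locates the iterates under the opposite hypothesis.

**Lemma 3** *Let Assumptions 1 to 3 hold, and suppose that every sweep returns. For all large $k$, a sweep is called, and*

$$\|\hat w_k-w^*\|=O(\delta_k),\qquad G(\hat w_k)=O(\delta_k^2),\qquad\tilde H^i=H^i(w^*)+O(\delta_k).$$

*Each accepted point of that sweep satisfies $\|z_j-w^*\|=O(\Lambda h_j)$. The constants are independent of $k$ and $j$.*

**Proof.** By (9), the accepted points of sweep $k$ lie within $6\delta_k$ of $w_{k+1}$. Hence $w^*$ is an accumulation point of $\{w_k\}$.

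Let $w_k$ be close to $w^*$, and let $\bar w$ be a nearest KKT point. Then $\|\bar w-w_k\|\le\kappa\delta_k$. By (2), $K=\nabla^2L(w_k)+O(\delta_k)$, so $G(w_k)+K(\bar w-w_k)=O(\delta_k^2)$.

The step $\Delta=\hat w_k-w_k$ minimizes $\|G(w_k)+K\Delta\|^2+\delta_k^2\|\Delta\|^2$. Comparison with $\bar w-w_k$ shows that the minimum is $O(\delta_k^4)$. Thus $\Delta=O(\delta_k)$ and $G(\hat w_k)=O(\delta_k^2)$, and a sweep is called.

With (9), we obtain $\delta_{k+1}\le\theta\delta_k$ and $w_{k+1}-w_k=O(\delta_k)$. Once $w_k$ is close enough to $w^*$, these estimates keep all later iterates in the neighborhood where they apply. The sequence $\{w_k\}$ then converges, necessarily to $w^*$, and $w_k-w^*=O(\delta_k)$. The displayed estimates follow.

Finally, if the sweep returns $z_l=w_{k+1}$, then $\delta_{k+1}\le\Lambda h_l$. For $j\le l$, (9) gives

$$\|z_j-w^*\|\le2\Lambda h_j+O(\delta_{k+1})=O(\Lambda h_j).\qquad\square$$

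**Theorem 2** *Under Assumptions 1 to 3, some sweep never returns.*

**Proof.** Suppose that every sweep returns, and consider sweep $k$ for $k$ so large that $\delta=\delta_k$ is as small as needed. All constants in $O(\cdot)$ are independent of $k$ and $j$. We show that this sweep passes every test.

*Initialization.* Lemmas 1 and 3 give $P_{-1}=P_*+O(\delta)$ and $\tilde S^i=S^i_*+O(\delta)$. Hence $\mu_i=\nu_i$ and $\mu=\nu$. By Lemma 2 and the choice of $U$, the numbers $\sigma_{\nu_i}(U^TS^i_*U)$ with $\nu_i>0$ are bounded away from zero.

For $j\ge-1$, put $r_j=\Lambda h_j$ and $\eta_j=\Lambda^3h_{j-\mu}$. Since $h_{j-\mu}\le(\Lambda^4\delta)^{2^{-n}}$, the number $\eta_j$ is smaller than any fixed power of $1/\Lambda$, uniformly in $j$. By (3),

$$r_j\le\eta_j,\qquad r_j^2\le h_j\eta_j=h_{j+1}/\Lambda.\tag{10}$$

In particular $\Lambda h_0=\Lambda^2\eta_{-1}\delta\le\theta\delta$, so line 2 is passed.

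At every accepted point, Lemmas 1 and 3 give

$$z_j=w^*+O(r_j),\quad B_j^+=B_*^\dagger+O(r_j),\quad P_j=P_*+O(r_j),\quad\Pi_j=\Pi_*+O(r_j).\tag{11}$$

Taylor's theorem gives $(I-\Pi_*)c(x)=O(\|x-x^*\|^2)$. Since $\|\Pi_j-\Pi_*\|\le\frac12$, it follows that, near $x^*$,

$$\|c(x)\|\le2\|\Pi_jc(x)\|+O(\|x-x^*\|^2).\tag{12}$$

*Induction hypothesis.* We prove that, for every $j\ge0$, the point $z_j$ is accepted and

$$\|\Pi_{j-1}c(x_j)\|\le r_j^2,\qquad\|g_j-h_jR_*u_j\|\le\Lambda^{-1/2}h_j,\tag{13}$$

$$\|s_l+P_*u_l\|\le\Lambda^{-1/4},\qquad\|\gamma^i_l-S^i_*s_l\|\le\Lambda^3h_l\qquad(-\mu\le l<j,\ 1\le i\le N).\tag{14}$$

These bounds contain no unspecified constants, so constants cannot accumulate in the induction. For $l<0$, (14) holds because both errors are $O(\delta)$ and $\delta\le h_l$.

*The model.* Assume the hypothesis for some $j\ge0$, and first let $\mu\ge1$. Up to a permutation of columns, $\Sigma_j=-P_*U+O(\Lambda^{-1/4})$. Therefore $M^i:=\Sigma_j^TS^i_*\Sigma_j$ has rank $\nu_i$ and a uniformly bounded pseudoinverse.

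Write $S^i_*=QEQ^T$, where $Q$ has $\nu_i$ orthonormal columns and $E$ is nonsingular. Then $Y=Q^T\Sigma_j$ has full row rank, and $(M^i)^\dagger=Y^\dagger E^{-1}(Y^\dagger)^T$. Consequently,

$$S^i_*\Sigma_j(M^i)^\dagger\Sigma_j^TS^i_*=S^i_*.$$

This identity is trivial if $\nu_i=0$.

By (14), $\Gamma^i_j=S^i_*\Sigma_j+O(\eta_j)$ and $C^i_j=M^i+O(\eta_j)$. Lemma 1 now gives $S^i_j=S^i_*+O(\eta_j)$. A group with $\nu_i=\mu$ has $\sigma_\mu(C^i_j)>1/\Lambda$, so the first test in line 5 does not end the sweep.

If $\mu=0$, then $S^i_j=S^i_*=0$. In both cases, (11) and Lemma 1 yield

$$R_j=R_*+O(\eta_j),\qquad\operatorname{pinv}(R_j,1/\Lambda)=R_*^\dagger+O(\eta_j).\tag{15}$$

*The tangential step.* By (11) to (13), $c(x_j)=O(r_j^2)$, and hence $(I-P_*)(x_j-x^*)=O(r_j^2)$. Expanding $g_j$ about $w^*$ and using $P_*B_*^T=0$, we find

$$P_*g_j=R_*(x_j-x^*)+O(r_j^2).$$

Since $R_*^\dagger=R_*^\dagger P_*$, this implies $R_*R_*^\dagger g_j=P_*g_j+O(r_j^2)$.

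Substituting (13) and (15) into (6) gives

$$d_j=-h_jP_*u_j+O(\Lambda^{-1/2}h_j)\tag{16}$$

and $R_*d_j=h_{j+1}R_*u_{j+1}-R_*R_*^\dagger g_j+O(h_j\eta_j)$. With (10), we have shown that

$$\begin{gathered}c(x_j)=O(r_j^2),\qquad\|d_j\|+\|g_j\|=O(h_{\max(j,0)}),\\P_*g_j+R_*d_j=h_{j+1}R_*u_{j+1}+O(h_{j+1}/\Lambda).\end{gathered}\tag{17}$$

The estimates (17) also hold for $j=-1$, because $G(z_{-1})=O(\delta^2)$ and $d_{-1}=h_0P_{-1}u_0$. The remaining argument therefore covers both the base case and the inductive step.

*The corrections.* Since $\Pi_jB_jd_j=0$, we have $\Pi_jc(\xi_0)=O(r_j^2)$. Within distance $O(r_j)$ of $x^*$, the Jacobian of $c$ equals $B_j+O(r_j)$. Also $B_j^+=B_j^+\Pi_j$ and $\Pi_jB_jB_j^+=\Pi_j$. Each correction in (7) thus has length $O(\|\Pi_jc\|)$ and multiplies $\|\Pi_jc\|$ by $O(r_j)$. Hence

$$x_{j+1}-x_j=d_j+O(r_j^2)=P_*d_j+O(r_j^2),\qquad\Pi_jc(x_{j+1})=O(r_j^4).\tag{18}$$

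By (10), $r_j^4\le r_{j+1}^2/\Lambda^4$, which gives the first bound in (13) at $j+1$. By (12), $c(x_{j+1})=O(r_j^2)=O(h_{j+1}/\Lambda)$.

*The multipliers.* Let $\tilde g=\nabla_xL(x_{j+1},y_j)$. By (17) and (18),

$$\tilde g=g_j+W_*P_*d_j+O(r_j^2)=O(h_{\max(j,0)}).$$

The update (7) gives $g_{j+1}=(I-B_j^+B_{j+1})^T\tilde g=(P_*+O(r_j))\tilde g$. Therefore

$$g_{j+1}=P_*g_j+R_*d_j+O(r_j^2)=h_{j+1}R_*u_{j+1}+O(h_{j+1}/\Lambda),$$

which gives the second bound in (13) at $j+1$.

*Acceptance.* We have obtained

$$G(z_{j+1})=O(h_{j+1}),\qquad z_{j+1}-z_j=O(h_{\max(j,0)}),\qquad x_{j+1}-x_j-d_j=O(\Lambda^2h_j^2).$$

Since $\Lambda h_0\le\delta$ and $\Lambda$ is large, all three tests in (8) hold.

*The new pair.* If $j\ge0$, then (16) and (18) give $s_j=-P_*u_j+O(\Lambda^{-1/2})$ and $(I-P_*)s_j=O(\Lambda^2h_j)$. By (2) and (11),

$$\gamma^i_j=P_*H^i(w^*)s_j+O(r_j)=S^i_*s_j+O(\Lambda^2h_j).$$

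Thus (14) holds for $l=j$. The induction is complete, so the sweep never returns, which is a contradiction. □

The final sweep may have started far from $w^*$, with an inaccurate rank estimate. Our main theorem shows that its tests still certify the order.

**Theorem 3** *Let Assumptions 1 to 3 hold, and let $\nu=\max_i\operatorname{rank}S^i_*$. Then:*

1. *There are finitely many outer iterations, and hence finitely many finite-difference evaluations and inner iterations. Each later iteration evaluates $F$, $A$ and $B$ once and $c$ three times.*
2. *The final sweep has $\mu\le\nu$, and there are $a,C>0$ such that*
$$\|z_j-w^*\|+\|G(z_j)\|_*\le C\exp(-a\tau_\mu^{\,j})\le C\exp(-a\tau_\nu^{\,j})\qquad(j\ge0).$$
3. *If $\mu\ge1$, both the primal and the primal-dual sequences have Q-order $\tau_\mu$:*
$$\|x_{j+1}-x^*\|=\Theta(\|x_j-x^*\|^{\tau_\mu}),\qquad\|z_{j+1}-w^*\|=\Theta(\|z_j-w^*\|^{\tau_\mu}).$$

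*If $\mu=0$, item 2 gives R-quadratic convergence.*

**Proof.** Item 1 follows from Theorem 2. The limit of the final sweep is the only accumulation point, so it equals $w^*$. Theorem 1 and (8) give the first bound in item 2. If $\mu=0$, nothing remains to be proved, so let $\mu\ge1$.

Now $\Lambda$ is fixed and $j\to\infty$. Since $B_j-B_*=O(h_j)=o(h_j^{1/2})$, Lemma 1 gives $P_j\to P_*$. By (8), $\|s_j\|\le\Lambda$ and $\|(I-P_j)s_j\|\le h_j^{1/2}$. Then (2) implies $\gamma^i_j-S^i_*s_j\to0$, and so $C^i_j-\Sigma_j^TS^i_*\Sigma_j\to0$.

Because the sweep never returns, for every large $j$ there is a group $i$ with

$$\sigma_\mu(\Sigma_j^TS^i_*\Sigma_j)\ge1/(2\Lambda).\tag{19}$$

Hence $\mu\le\nu$. The equation $\tau_\mu^\mu(\tau_\mu-1)=1$ shows that $\tau_\mu\ge\tau_\nu$, which completes item 2.

Since $\Sigma_j$ is bounded, (19) also bounds the norms of its columns away from zero. Thus $\|x_{j+1}-x_j\|=\Theta(h_j)$, while $\|x_{j+1}-x^*\|=O(h_{j+1})=o(h_j)$. Both $\|x_j-x^*\|$ and $\|z_j-w^*\|$ are therefore $\Theta(h_j)$, and (3) gives item 3. □

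As an example, let $F_l(x)=\psi_l(a_l^Tx)$ and let $c$ be affine, possibly with dependent rows. Put

$$\mathcal Z=\{x: Bx=0,\ a_l^Tx=0\text{ for all }l\}.$$

Suppose that $\nabla^2f(x^*)$ is positive definite on $\operatorname{Null}(B)\cap\mathcal Z^\perp$. The error bound holds, because $G$ is invariant under primal translations in $\mathcal Z$ and the problem restricted to $\mathcal Z^\perp$ satisfies second-order sufficiency. With singleton groups, Theorem 3 gives order at least $\tau_1$ for every $n$. If $\mathcal Z\ne\{0\}$, the primal solution is nonisolated and the original problem fails second-order sufficiency.

## 5 Optimality of the order

In this section, a *deterministic method* chooses $x_0$ and then computes each $x_{k+1}$ as an arbitrary function of $F$ and $A$ at $x_0,\dots,x_k$. The hard instances are unconstrained, so evaluations of $c$ play no role.

**Theorem 4** *Let $1\le\nu<n$. For every deterministic method, there is a residual $F$ with Lipschitz second derivatives such that $f$ is strongly convex, every $\nabla^2F_l$ has rank at most $\nu$ at the minimizer $x^*$, and*

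$$\|x_k-x^*\|\ge\exp(-C\tau_\nu^{\,k})\quad\text{for some } C>0\text{ and all }k\ge0.$$

**Proof.** We may take $n=\nu+1$. Additional variables can be given their own linear residuals, and the queries projected onto the first $\nu+1$ coordinates.

*Setup.* We use $F=(x,1+\varphi_1,\dots,1+\varphi_n)$. Choose $\varepsilon_0>0$ so that $\sum_l\|\varphi_l\|_{C^3}\le\varepsilon_0$ implies that $|\varphi_l|$, $\|\nabla\varphi_l\|$ and $\|\nabla^2f-I\|$ are at most $1/10$ everywhere.

Let $\chi$ be smooth, compactly supported in the open unit ball, and equal to one on the ball of radius $1/2$. Start with

$$\varphi_l(x)=\tfrac12\chi(x)\,x^TT_lx,\qquad T_l=\alpha(I-e_le_l^T),$$

where $\alpha>0$ is small enough that $\sum_l\|\varphi_l\|_{C^3}\le\varepsilon_0/2$. The minimizer is $\bar x_{-1}=0$.

For a small $\zeta\in(0,\frac12]$, define

$$\beta_k=10^{-(k+\nu+2)}\quad(-\nu-1\le k\le-1),\qquad\beta_{k+1}=\zeta2^{-k}\beta_k\beta_{k-\nu}\quad(k\ge-1).$$

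Then $\beta_{k+1}\le\beta_k/10$. Introduce dummy queries $x_j=e_1$ for $j<0$, and let $\mathcal H_{-1}=\{x:e_1^Tx=1\}$.

We modify one function $\varphi_l$ and its matrix $T_l$ at each stage. At stage $k\ge-1$, we maintain the following properties:

- A hyperplane $\mathcal H_k$ contains $x_{k-\nu},\dots,x_k$.
- The current minimizer $\bar x_k$ is at distance at least $\beta_k$ from $\mathcal H_k$.
- $\|\bar x_j-\bar x_{j-1}\|\le3\beta_j$ for $0\le j\le k$.
- Every $T_l$ is singular.

In particular, $\|\bar x_k-\bar x_j\|\le\beta_j/3$ for $-1\le j\le k$.

*The geometry of a stage.* Let $x_{k+1}$ be the method's next query. Choose an affine subspace $\mathcal F\subset\mathcal H_k$ of dimension $\nu-1$ containing $x_{k-\nu+1},\dots,x_k$. Let $\mathcal V$ be the two-dimensional orthogonal complement of its direction space.

Choose a hyperplane $\mathcal H_{k+1}$ containing $\mathcal F$ and $x_{k+1}$. Let $b\in\mathcal V$ be normal to it, with $\|b\|=2\beta_{k+1}$. Orient $b$ so that moving from $\bar x_k$ along $-b$ leads away from $\mathcal H_{k+1}$.

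Put $\varrho=\beta_{k-\nu}/2\ge5\beta_k$. Let $a_0\in\mathcal V$ be $\bar x_k$ minus its projection onto $\mathcal F$, and set $a=a_0\min\{1,\varrho/\|a_0\|\}$. Then $\beta_k\le\|a\|\le\varrho$.

*Preserving the rank.* The symmetric matrix

$$E_0=\frac{ba^T+ab^T}{\|a\|^2}-\frac{(a^Tb)\,aa^T}{\|a\|^4}$$

has range in $\mathcal V$ and satisfies $E_0a=b$ and $\|E_0\|\le6\beta_{k+1}/\beta_k$. Let $v\in\mathcal V$ be a unit vector orthogonal to $a$, and choose $l$ with $v_l^2\ge1/n$. We have

$$\det(T_l+E_0+tvv^T)=\det(T_l+E_0)+t\,v^T\operatorname{adj}(T_l+E_0)v.$$

The initial matrix $T_l$ has adjugate $\alpha^\nu e_le_l^T$. While $T_l+E_0$ stays sufficiently close to that initial matrix, the coefficient of $t$ is at least $\alpha^\nu/(2n)$. Since $\det T_l=0$, the determinant vanishes for some $t=O(\|E_0\|)$.

Set $E=E_0+tvv^T$, so that $Ea=b$. Add $E$ to $T_l$, and add to $\varphi_l$ the function

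$$\psi(x)=\tfrac12\,\chi\!\Big(\frac{x-\bar x_k}{\varrho}\Big)(x-\bar x_k+a)^TE(x-\bar x_k+a).$$

Both $\|E\|$ and $\|\psi\|_{C^3}$ are $O(\beta_{k+1}/(\beta_k\varrho))=O(\zeta2^{-k})$, with constants depending only on $n$, $\alpha$ and $\chi$. A sufficiently small $\zeta$ therefore preserves the required closeness of $T_l$ and the bound $\varepsilon_0$ at all stages.

*Preserving earlier answers.* For $0\le j\le k-\nu$, we have $\|x_j-\bar x_k\|\ge2\beta_j/3>\varrho$, so $x_j$ lies outside the support of $\psi$. The later queries up to $x_k$ lie on $\mathcal F$.

If $\|a_0\|>\varrho$, then $\mathcal F$ misses the support. Otherwise $E(x-\bar x_k+a)=0$ on $\mathcal F$. In both cases, $\psi$ and $\nabla\psi$ vanish at $x_0,\dots,x_k$.

*Moving the minimizer.* At $\bar x_k$, the new gradient of $f$ is $(1+\varphi_l+\psi)\nabla\psi+\psi\nabla\varphi_l$, where $\varphi_l$ is the function before the change. At this point $\nabla\psi=b$ and $|\psi|\le\|b\|/2$, so the gradient differs from $b$ by at most $0.15\|b\|$. Since $\|\nabla^2f-I\|\le1/10$,

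$$\|\bar x_{k+1}-\bar x_k+b\|\le(0.15+1.15/9)\|b\|\le\beta_{k+1}.$$

Hence $\operatorname{dist}(\bar x_{k+1},\mathcal H_{k+1})\ge\beta_{k+1}$ and $\|\bar x_{k+1}-\bar x_k\|\le3\beta_{k+1}$. All four properties hold at stage $k+1$.

*The limit.* The functions $\varphi_l$ converge in $C^3$, and the method produces the same queries on the limiting problem. Its minimizer is $x^*=\lim\bar x_k$, with $\|x^*-\bar x_k\|\le\beta_k/3$.

Every cutoff therefore equals one near $x^*$. Thus $\nabla^2\varphi_l(x^*)$ is the limit of the singular matrices $T_l$ and has rank at most $n-1=\nu$. Moreover, $\|x_k-x^*\|\ge2\beta_k/3$.

Finally, $\ell_k=-\log\beta_k$ satisfies $\ell_{k+1}=\ell_k+\ell_{k-\nu}+O(k+2)$. The quantity $\max_{j\le k}\ell_j\tau_\nu^{-j}$ thus increases by $O((k+2)\tau_\nu^{-k})$ at each step, and remains bounded. Hence $\ell_k=O(\tau_\nu^k)$. □

## 6 Discussion and future work

For $1\le\nu<n$, Theorems 3 and 4 identify $\tau_\nu$ as the best order that a deterministic method can guarantee per Jacobian evaluation when the individual Hessians have rank at most $\nu$ at the solution. The upper bound allows degenerate constraints and nonisolated solutions, whereas the lower bound already holds for strongly convex unconstrained problems. We do not claim optimality for coarser partitions, for $\nu=n$, or among randomized methods.

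The results concern Algorithms 2.1 and 2.2, not the unmodified method of Orban and Siqueira. They are asymptotic, assume exact arithmetic and count only evaluations. Each of the finitely many outer iterations costs $n$ additional evaluations of the Jacobians, and the sweeps use singular value decompositions. We report no numerical experiments.

The algorithm also does nothing to steer the iterates away from points where the error bound fails. Combining it with such a mechanism, and finding a sparse implementation, are natural next steps.
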